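# A short proof of the polynomial solvability of convex quadratic programming

Claude

*Autonomous unpublished manuscript*

We give a short proof that a convex quadratic program with integer data can be solved exactly in $O(L^2n^4)$ arithmetic operations, where $n$ is the number of variables and $L$ is the input length. Ye and Tse obtained this bound with a projective algorithm. We use a different algorithm, which repeatedly solves a linear system and rescales a vector of positive weights. Its convergence proof consists of adding two inequalities, and the final weights display an optimal basis. No feasible starting point, artificial problem, central path or purification procedure is needed. The algorithm takes $O(Ln)$ iterations of $O(n^4)$ operations each, which is within the stated bound because $n^2\le L$. It also recognizes infeasible and unbounded programs.

*Key words:* Convex quadratic programming, linear complementarity, multiplicative rescaling, polynomial-time algorithm.

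## Introduction

Kozlov, Tarasov and Khachiyan [12] showed by the ellipsoid method that convex quadratic programming (QP) is solvable in polynomial time. Kapoor and Vaidya [8] and Ye and Tse [22] then reached this conclusion by extending Karmarkar's algorithm [9]. The main theorem of Ye and Tse [22, Theorem 4.1] bounds the work by $O(L^2n^4)$ arithmetic operations, arising from $O(Ln)$ iterations of $O(Ln^3)$ operations each. Their proof involves a projective transformation, a logarithmic potential, and a bisection search for the multiplier of a trust-region subproblem.

Later interior-point methods are both faster and easier to analyze. They include the $O(Ln^3)$ path-following algorithms of Kojima, Mizuno and Yoshise [10] and Monteiro and Adler [16], the potential reduction algorithm of [11], and the methods of Tseng [19] and Permenter [18]. A complete proof along these lines still has three tasks. It must construct a suitable interior starting point, show that the iterates make progress while remaining interior, and convert a nearly optimal point into an exact solution. Even for linear programming, the elementary treatment of Mehlhorn and Saxena [15] needs a separate argument for each task.

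The proof given here removes the first task, reduces the second to two inequalities, and replaces the third by one linear solve. Section 1 collects the classical facts we need. Section 2 describes the rescaling step and proves the only convergence estimate. Section 3 derives the complexity theorem for integer data, with no assumption of feasibility, boundedness or nondegeneracy. Section 4 compares the argument with earlier ones. What we reprove is the complexity statement of [22]. We do not analyze the projective algorithm itself, our iterates need not be feasible, and we do not match the operation count of [10, 16].

The closest earlier work is Permenter's log-domain method [17, 18]. Our linear system is his Newton system, and our potential is a variant of his divergence. He measures the distance to a moving point of the central path, whereas we measure the scaled size of a fixed solution. Together with a quadratic update of the weights, this makes centering unnecessary. We have not found the resulting estimate, Lemma 2.1, in the literature.

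## 1. Convex quadratic programming

The problem to be solved is

$$\text{QP}\qquad \text{minimize}\quad x^{\mathrm T}Qx/2+c^{\mathrm T}x\qquad \text{subject to}\quad Ax=b,\ x\ge0,$$

where $A$ is $m\times n$, $Q$ is symmetric and positive semidefinite, and all data are integers. As in [22], the input length is

$$L=n^2+mn+\lceil\log_2|P|\rceil,$$

with $P$ the product of the nonzero entries of $Q$, $A$, $b$ and $c$. An arithmetic operation is an exact addition, subtraction, multiplication, division or comparison. We may suppose that $m\le n$, since Gaussian elimination either finds $Ax=b$ inconsistent or deletes its redundant rows in $O(mn^2)=O(Ln)$ operations. We write $e$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm.

The proof quotes two results, neither of which is algorithmic.

* **Kuhn–Tucker [13].** At a minimizer of a differentiable function under linear constraints, the Kuhn–Tucker conditions hold. For a convex function they are also sufficient for optimality.
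* **Frank–Wolfe [7].** A quadratic function that is bounded below on a nonempty polyhedron attains its minimum there.

Following Cottle and Dantzig [5], put $N=n+2m\le 3n$ and

$$M=\begin{pmatrix}Q&-A^{\mathrm T}&A^{\mathrm T}\\ A&0&0\\ -A&0&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-b\\ b\end{pmatrix},$$

and consider the linear complementarity problem

$$\text{LCP}(q)\qquad s=Mz+q,\qquad z\ge0,\quad s\ge0,\qquad z^{\mathrm T}s=0.$$

For $z=(x,y',y'')$, these are the Kuhn–Tucker conditions of QP with multiplier $y'-y''$. Thus $x$ is optimal for QP if and only if it is the first block of $z$ in a solution of LCP($q$). Since the off-diagonal blocks of $M$ cancel in the quadratic form,

$$v^{\mathrm T}Mv\ge0\quad\text{for all }v\in\mathbb R^N. \tag{1.1}$$

The first lemma and its proof are due to Cottle [4]. We include them for completeness.

**Lemma 1.1.** *Let $p\in\mathbb R^N$. If some $z\ge0$ satisfies $Mz+p\ge0$, then* LCP($p$) *has a solution.*

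**Proof.** By the Frank–Wolfe theorem, the nonnegative function $z^{\mathrm T}(Mz+p)$ has a minimizer $z$ subject to $z\ge0$ and $s=Mz+p\ge0$. The Kuhn–Tucker conditions provide $y\ge0$ such that $r=s+M^{\mathrm T}(z-y)\ge0$ and $z^{\mathrm T}r=y^{\mathrm T}s=0$. By (1.1),

$$0\ge(z-y)^{\mathrm T}r=z^{\mathrm T}s+(z-y)^{\mathrm T}M^{\mathrm T}(z-y)\ge z^{\mathrm T}s\ge 0.\qquad\square$$

Next we remove degeneracy by the perturbation of Charnes [2]. Let

$$R=1+\prod_{i=1}^N\Big(1+|q_i|+\sum_{j=1}^N|M_{ij}|\Big),\qquad \tilde q=q+(R^{-1},R^{-2},\dots,R^{-N})^{\mathrm T}. \tag{1.2}$$

A determinant is bounded in absolute value by the product of the $\ell_1$-norms of its rows. Hence every minor of $(I,-M,q)$ is an integer of absolute value at most $R-1$.

To bound $R$, note that there are at most $2(n^2+mn)$ input coefficients, each occurring at most four times in $(M,q)$. Since $1+\sum|a_j|\le\prod(1+|a_j|)$, and $1+|a|\le2|a|$ for a nonzero integer $a$,

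$$R-1\le\big(2^{2(n^2+mn)}|P|\big)^4\le2^{8L}. \tag{1.3}$$

In the equation $s-Mz=\tilde q$, the *column of $s_i$* is the $i$th column of $I$, and the *column of $z_i$* is the $i$th column of $-M$. The second lemma shows that it suffices to learn which variables are positive in a solution of the perturbed problem.

**Lemma 1.2.** *Let $(z^*,s^*)$ solve* LCP($\tilde q$). *Then exactly one member of each pair $z_i^*,s_i^*$ is positive, and it lies strictly between $R^{-N-1}$ and $R$. The columns of the positive variables form a nonsingular matrix $B$, and $B^{-1}q\ge0$.*

**Proof.** At most one variable in each pair is positive. Take a maximal linearly independent set $S$ among the columns of the positive variables, so that $\tilde q$ lies in the span of $S$. Complete $S$ to a nonsingular matrix $B$ with columns of $I$. For each $i$,

$$|\det B|\,(B^{-1}\tilde q)_i=\gamma_0+\gamma_1R^{-1}+\dots+\gamma_NR^{-N}, \tag{1.4}$$

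where $\gamma_0=|\det B|(B^{-1}q)_i$ and $\gamma_j=|\det B|(B^{-1})_{ij}$ for $j\ge1$. By Cramer's rule these are integers of absolute value at most $R-1$. They are not all zero, because $B^{-1}$ has no zero row. Since $(R-1)(R^{-1}+\dots+R^{-N})<1$, the sum (1.4) has the sign of its first nonzero term, and its absolute value is less than $R$.

In particular, no component of $B^{-1}\tilde q$ vanishes. As $\tilde q$ lies in the span of $S$, no column can have been added to $S$. So there are exactly $N$ positive variables, and $B^{-1}\tilde q$ lists their values. The sum (1.4) is therefore positive, which forces $\gamma_0\ge0$. Being an integer multiple of $R^{-N}$, the sum is at least $R^{-N}$. Dividing by $|\det B|\in[1,R-1]$ gives the stated bounds. $\square$

## 2. Multiplicative rescaling method

The method maintains weights $w\in\mathbb R^N$ with $w>0$ and a scalar $\tau>0$. Put $W=\operatorname{diag}(w)$ and $\alpha=1/(2N)$. We choose $u\in\mathbb R^N$ so that

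$$z=\tau W(\alpha e+u)\quad\text{and}\quad s=\tau W^{-1}(\alpha e-u)\quad\text{satisfy}\quad s=Mz+\tilde q. \tag{2.1}$$

No sign condition is placed on $z$ or $s$. Condition (2.1) is the linear system

$$(I+WMW)\,u=\alpha(I-WMW)\,e-W\tilde q/\tau. \tag{2.2}$$

It has a unique solution, since $v^{\mathrm T}(I+WMW)v\ge\|v\|^2$ by (1.1).

**Procedure 2.1.** *The rescaling step*

1. Solve (2.2) for $u$.
2. Replace $w$ and $\tau$ by
$$w_i^+=w_i(1+u_i+u_i^2)\quad(i=1,\dots,N),\qquad \tau^+=\Big(1-\frac1{4N}\Big)\tau.$$

The step costs $O(N^3)$ operations. The weights remain positive, because $1+t+t^2>0$ for every real $t$.

For a solution $(z^*,s^*)$ of LCP($\tilde q$), define the potential

$$h(w)=\sum_{i=1}^N\Big(\frac{z_i^*}{w_i}+w_is_i^*\Big).$$

The method cannot evaluate $h$. The next lemma shows that $\tau$, once it is an upper bound for $h$, remains one.

**Lemma 2.1.** *Let $(z^*,s^*)$ solve* LCP($\tilde q$). *If $h(w)\le\tau$, then $h(w^+)\le\tau^+$.*

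**Proof.** Put $\hat z=W^{-1}z^*\ge0$ and $\hat s=Ws^*\ge0$, so that $h(w)=e^{\mathrm T}(\hat z+\hat s)$. The pair in (2.1) satisfies $s-s^*=M(z-z^*)$. Using (1.1) and $z^{*\mathrm T}s^*=0$, we get

$$0\le\frac{(z-z^*)^{\mathrm T}(s-s^*)}{\tau}=N\alpha^2\tau-\alpha h(w)-u^{\mathrm T}(\hat s-\hat z)-\tau\|u\|^2. \tag{2.3}$$

For every real $t$ we have $(1+t+t^2)(1-t+t^2)=1+t^2+t^4\ge1$, so $1/(1+t+t^2)\le1-t+t^2$. Since also $\hat z_i+\hat s_i\le h(w)\le\tau$,

$$h(w^+)\le\sum_{i=1}^N\big[\hat z_i(1-u_i+u_i^2)+\hat s_i(1+u_i+u_i^2)\big]\le h(w)+u^{\mathrm T}(\hat s-\hat z)+\tau\|u\|^2. \tag{2.4}$$

Adding (2.3) and (2.4) eliminates $u$:

$$h(w^+)\le(1-\alpha)h(w)+N\alpha^2\tau\le(1-\alpha+N\alpha^2)\tau=\tau^+.\qquad\square$$

## 3. Solving the quadratic program

When $h(w)$ is small, $w_i$ must be large wherever $z_i^*>0$ and small wherever $s_i^*>0$. Comparing each weight with $1$ therefore identifies the matrix $B$ of Lemma 1.2.

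**Algorithm 3.1.**

> compute $R$ and $\tilde q$ from (1.2); $\ w=e$; $\ \tau=NR$;
>
> **repeat** apply Procedure 2.1 $4N$ times **until** $\tau\le R^{-N-1}$;
>
> let column $i$ of $B$ be the column of $z_i$ if $w_i>1$, and that of $s_i$ otherwise;
>
> **if** $B$ is nonsingular and $B^{-1}q\ge0$
>
> **then** set the chosen variables to $B^{-1}q$ and the others to $0$, and return the first block $x$ of $z$;
>
> **else** report that QP has no optimal solution.

An *iteration* is one pass through the loop, that is, $4N$ rescaling steps. The three lemmas now give the main result.

**Theorem 3.1.** *For every convex quadratic program* QP *with integer data, Algorithm* 3.1 *returns an exact optimal solution or correctly reports that none exists. In the latter case, a second run decides whether* QP *is infeasible or unbounded. Each run takes $O(Ln)$ iterations of $O(n^4)$ arithmetic operations. The total is $O(Ln^5)$, and in particular $O(L^2n^4)$.*

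**Proof.** Any pair $(z,s)$ accepted by the final test is nonnegative and complementary, and it satisfies $s-Mz=q$. So any returned $x$ is optimal.

Conversely, suppose that QP has an optimal solution. Then LCP($q$) has a solution $(z,s)$, and $Mz+\tilde q\ge Mz+q\ge0$. By Lemma 1.1, LCP($\tilde q$) has a solution $(z^*,s^*)$. Lemma 1.2 gives $h(e)<NR$, so $h(w)\le\tau$ throughout by Lemma 2.1. On leaving the loop we have $h(w)\le R^{-N-1}$, and the lower bound in Lemma 1.2 yields

$$z_i^*>0\ \Longrightarrow\ z_i^*/w_i\le h(w)<z_i^*\ \Longrightarrow\ w_i>1,$$

$$s_i^*>0\ \Longrightarrow\ w_is_i^*\le h(w)<s_i^*\ \Longrightarrow\ w_i<1.$$

Thus the algorithm chooses exactly the columns of the positive variables. By Lemma 1.2, the final test succeeds.

If there is no optimal solution, run the algorithm again with $Q=0$ and $c=0$. This run returns a point if and only if QP is feasible, and in that case QP is unbounded by the Frank–Wolfe theorem.

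Each iteration multiplies $\tau$ by $(1-1/(4N))^{4N}<1/2$. By (1.3), the number of iterations is therefore at most $\lceil\log_2(NR^{N+2})\rceil=O(Ln)$. Each costs $4N\cdot O(N^3)=O(n^4)$ operations, and the work outside the loop is $O(n^3)$. Since $n^2\le L$, an iteration costs $O(Ln^2)$ and a run costs $O(L^2n^3)$. These are within the bounds $O(Ln^3)$ and $O(L^2n^4)$ of [22]. $\square$

**Remark 3.1.** Like the theorem of [22], Theorem 3.1 counts arithmetic operations. Two small changes make the algorithm polynomial in bit operations as well.

First, round each new weight down to the form $k2^j$, with integers $j$ and $8N\le k<16N$. This multiplies $h$ by at most $1+1/(8N)$. Lemma 2.1 then holds with $\tau^+=(1-1/(8N))\tau$, and $8N$ steps halve $\tau$.

Second, report that no optimal solution exists as soon as $\|u\|\ge2$. This is correct, because in the solvable case (2.3) and $\|\hat s-\hat z\|\le h(w)\le\tau$ give $\|u\|^2\le1/4+\|u\|$.

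Each step now changes a weight by a factor between $1/2$ and $7$. Hence $w$ and $\tau$ have polynomial length throughout, and every linear system can be solved in polynomial time by Gaussian elimination [6].

## 4. Relation to the ellipsoid and interior-point methods

The inequality $h(w)\le\tau$ says that $(z^*,s^*)$ lies in the simplex

$$\Big\{(z,s)\ge0:\ \sum_{i=1}^N(z_i/w_i+w_is_i)\le\tau\Big\}.$$

Its volume is $\tau^{2N}/(2N)!$ for every $w$, so each step multiplies the volume by at most $\exp(-1/2)$. Ye and Tse [22, Section 5] derive a shrinking ellipsoid containing the optimal dual slacks as a consequence of their convergence theorem. Here the containment is itself the convergence proof.

Several related ideas are known. Shrinking simplices go back to Yamnitsky and Levin [21], and diagonal rescaling guided by bounds on unknown solutions underlies Chubanov's method [3]. Second-order estimates like (2.4) are standard for multiplicative weights [1]. Potentials attached to unknown nonnegative vectors, with a partition read from the final scaling, also occur in recent work on strongly polynomial linear programming (see [14] and the work cited there).

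The connection with Permenter's method is more direct. With $\sqrt\mu=\alpha\tau$ and $d=u/\alpha$, condition (2.1) is the complementarity form of his Newton system [18, Definition 2.1]. If $(z^*,s^*)$ is replaced by the central-path point with parameter $\mu$, then $h/\sqrt\mu-2N$ is his divergence, and (2.3) corresponds to the expansion in his Lemma 2.2. His polynomial bound [18, Theorem 3.1] assumes strict feasibility and a centered start. It requires a region of quadratic convergence and a bound on the distance between successive centers, and it yields an approximate solution.

The present proof is shorter than the complete interior-point proofs cited above for three reasons.

(1) *There is no starting problem.* Any weights satisfy $h(w)\le\tau$ once $\tau$ is large. No artificial problem has to be constructed and then related to the original one. Infeasible interior-point methods [20, Chapter 6] also start from a bound on a solution and use monotonicity against that solution, but they must control residuals, centrality and step lengths together.

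(2) *There is no local analysis.* Inequality (2.4) holds for every $u$, and its $u$-terms are exactly those of (2.3). The proof of Theorem 3.1 never bounds the direction, selects a step length, or checks that $z$ and $s$ stay positive or near a path.

(3) *There is no approximate solution to repair.* The weights name a basis. Lemma 1.2 takes the place of both the usual estimates on basic solutions and the procedure that moves an approximate solution to a vertex.

These savings cost running time. Halving $\tau$ takes $O(n)$ steps, against $O(\sqrt n)$ for path following, and the perturbation contributes another factor $n$. We solve $O(Ln^2)$ linear systems, compared with $O(L^2n)$ in [22] and $O(L\sqrt n)$ in [10, 16].

## 5. Conclusion

A convex quadratic program with integer data can be solved exactly in $O(Ln^5)$ arithmetic operations by repeating one linear solve and the update $w_i\leftarrow w_i(1+u_i+u_i^2)$. This implies the $O(L^2n^4)$ bound of Ye and Tse, without their assumptions of an interior feasible point and a bounded region. Beyond the classical optimality and existence theorems, the proof uses only Cramer's rule, the monotonicity inequality (1.1), and the identity $(1+t+t^2)(1-t+t^2)=1+t^2+t^4$. We make no claim about practical efficiency.
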